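# The Exact Exponential Cost of Weakening the Augmented Slater Condition for Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a convex function on $\mathbb R^n$ under a constraint $F\le0$, where $F+\frac\eta2|\cdot|^2$ is convex. The proximal bundle method of Yang, Pang, Ma and Shen assumes that a level set of the objective, of diameter $D$, contains a point where $F<-\eta D^2/2$. We determine the cost of reducing this margin to $\theta\eta D^2/2$, for every fixed $0<\theta<1$. For Lipschitz functions given by a first-order oracle, the worst-case number of calls needed to find a feasible point is
$$\Big(\frac{1+3\theta}{4\theta}\Big)^{n/2},$$
up to factors polynomial in $n$ and logarithmic in a condition number. The lower bound holds for all randomized algorithms, so the constant $1/2$ cannot be reduced without an exponential cost. The upper bound, which counts oracle calls only, is attained by a deterministic algorithm. It rests on a theorem about the half-space depth of arbitrary probability measures on a ball.

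**Keywords** Nonconvex constraints · Nonsmooth optimization · Slater condition · Oracle complexity · Half-space depth · Lower-$C^2$

**Mathematics Subject Classification** 90C26 · 90C60 · 52A40

## 1 Introduction

The Slater condition is the usual starting point for penalty methods in convex programming. There, one strictly feasible point suffices, however small its margin (see [1]). For a nonconvex constraint the size of the margin matters, because a strictly feasible point influences the constraint function only within a limited distance.

Yang, Pang, Ma and Shen [2] extended the redistributed bundle method of Hare and Sagastizábal [3] to lower-$C^2$ constraints. Their analysis uses an augmented Slater condition: a level set $L_0$ of the objective must contain a point $\tilde x$ with $F(\tilde x)<-\eta D^2/2$. Here $D$ is the diameter of $L_0$ and $\eta$ is the convexification threshold of $F$. They observe that this requirement is strong and leave its weakening open.

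Related conditions appeared later as the strong feasibility of Boob, Deng and Lan [4] and the uniform Slater condition of Ma, Lin and Yang [5]. For Lipschitz weakly convex problems, Jia and Grimmer [6] reach an approximate Fritz John point in $O(\varepsilon^{-4})$ calls without a constraint qualification, provided that a feasible starting point is given. Li and Pan [7] proved that the order $\varepsilon^{-4}$ is optimal already without constraints. These results do not settle the cost of reaching feasibility when the margin is smaller.

In this paper, we replace the margin by $\theta\eta D^2/2$ and determine that cost for convex objectives. Put
$$\Lambda(\theta):=\sqrt{\frac34+\frac1{4\theta}}.$$
For $\theta<1$, every randomized algorithm needs order $\Lambda(\theta)^{n-1}$ oracle calls in the worst case to find a feasible point, and hence to find a KKT point (Theorem 4.2). This happens even on problems whose feasible set is a ball and whose penalty function is exact. Conversely, $n^C\Lambda(\theta)^n\log\chi$ calls suffice, where $C$ is absolute and $\chi$ is a condition number formed from the Lipschitz constants (Theorem 4.1). The lower bound also applies to the larger class of [2], but the matching upper bound needs a convex objective.

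The natural estimate for this cost is a covering number. If a point $c$ lies within distance $\sqrt\theta D$ of $\tilde x$, then minimizing $F+\frac\eta2|\cdot-c|^2$ over $L_0$ gives a feasible point. For $\theta\ge1/2$, Jung's theorem covers $L_0$ by a single ball of that radius. For $\theta\le1/4$, at most $(\frac12+\frac1{4\theta}+o(1))^{n/2}$ balls are needed, by Bourgain and Lindenstrauss [8] when $\theta=1/4$ and by Bikeev and Raigorodskii [9] in general (see [10, (3)]). In both ranges our lower bound is exponentially larger. The reason is that $L_0$ is itself known only through the oracle. Covering the whole ball of radius $D$ about the starting point gives $\theta^{-n/2}$, which is exponentially too large. At $\theta=1/4$, the three bases are $1.224\ldots$, $\Lambda=1.322\ldots$ and $2$.

Our lower bound combines two classical devices: the hidden bump of Nemirovski and Yudin [11] and the hidden spike on a ball, used for the diameter problem in [12]. We also cut off the cap opposite to the spike, which makes the exponent exact.

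The upper bound is the harder part. Cutting at a point of large depth is a standard idea (see [13]). What we add is Theorem 3.1: a probability measure on the unit ball either has a heavy small ball, or has a deep point far from a comparable part of its mass. The proof uses a Sudakov-type inequality. Bounding the variance of tilted measures by a Gaussian width through integration by parts follows Eldan [14], and related minorations appear in [15–17]. The version needed here has the sharp constant and concerns measures of bounded density.

Section 2 fixes the notation and the assumptions. Section 3 proves the geometric theorem and describes the algorithm. The two complexity bounds are established in Sect. 4, and their consequences in Sect. 5. Section 6 concludes.

## 2 Definitions and Assumptions

Throughout, $n\ge2$, and the problem is
$$\min f(x)\quad\text{s.t. }F(x)\le0,\qquad x\in\mathbb R^n. \tag{1}$$
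Several constraints are handled by taking their maximum. We write $|\cdot|$ for the Euclidean norm, $B(c,r)$ for a closed ball, $\mathbb B:=B(0,1)$, and $z_+:=\max\{z,0\}$.

### 2.1 Coverings and Depth

We use the following theorem of Rogers [18]. It is stated there for $n\ge9$. Smaller dimensions follow from the volumetric bound $(3R/r)^n$.

**Lemma 2.1** *There is an absolute constant $c_0$ such that, for $R\ge r>0$, a ball of radius $R$ in $\mathbb R^n$ can be covered by at most $c_0n^{5/2}(R/r)^n$ balls of radius $r$.*

All measures below are Borel probability measures. The mean and the variance of $\nu$ are
$$m(\nu):=\int x\,d\nu,\qquad \operatorname{var}(\nu):=\int|x-m(\nu)|^2\,d\nu.$$

**Definition 2.1** (*Half-space depth*) The $\nu$-depth of a point $y$ is the infimum of $\nu(H)$ over the closed half-spaces $H$ containing $y$.

With $\varepsilon=1$, the next lemma gives Rado's centerpoint theorem [19]: a boundedly supported measure has a point of depth at least $1/(n+1)$. The proof adapts the usual one.

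**Lemma 2.2** *Let $\nu$ be supported in $\mathbb B$ and let $0<\varepsilon\le1$. Then some $y\in B(m(\nu),2\varepsilon)$ has $\nu$-depth at least $\varepsilon/(n+1)$.*

*Proof* Let $\mathcal H$ be the family of closed half-spaces of measure greater than $1-\varepsilon/(n+1)$. The intersection $E$ of any $n+1$ of them satisfies $\nu(E)>1-\varepsilon$. The mean of $\nu$ conditioned on $E$ belongs to $E$, and its distance from $m(\nu)$ is at most $2(1-\nu(E))\le2\varepsilon$. By Helly's theorem, the compact convex sets $H\cap B(m(\nu),2\varepsilon)$, $H\in\mathcal H$, have a common point $y$.

Suppose that a half-space $\{x:\langle e,x\rangle\ge\lambda\}$ contains $y$ and has measure less than $\varepsilon/(n+1)$. For $\lambda'<\lambda$ close to $\lambda$, the half-space $\{x:\langle e,x\rangle\le\lambda'\}$ belongs to $\mathcal H$ and misses $y$. This is a contradiction. □

**Lemma 2.3** *Let $u$ be uniform on the unit sphere, let $|e|=1$, and let $0<\beta<1$. Then*
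$$\mathbb P\{|\langle e,u\rangle|\ge\beta\}\le(1-\beta^2)^{(n-1)/2}.$$

*Proof* Take independent standard normal variables $G_0,\dots,G_n$. Put $R:=G_2^2+\dots+G_n^2$ and $\lambda:=\beta^2/(1-\beta^2)$. The probability equals
$$\mathbb P\{G_1^2\ge\lambda R\}\le\mathbb P\{G_0^2+G_1^2\ge\lambda R\}=\mathbb E e^{-\lambda R/2}=(1+\lambda)^{-(n-1)/2}.\qquad\square$$

### 2.2 Assumptions

A finite function is lower-$C^2$ if, near each point, it becomes convex after a multiple of $|\cdot|^2$ is added [20, Theorem 10.33]. Its regular and limiting subdifferentials coincide and are denoted by $\partial$.

An algorithm is given a point $x^0$, positive numbers $M_0,D,\eta,T_1,T_2$, and $\theta\in(0,1]$, for which the following assumptions hold.

**Assumption 2.1** The function $f:\mathbb R^n\to\mathbb R$ is convex and is $T_1$-Lipschitz on $B(x^0,D)$. The level set
$$L_0:=\{x:f(x)\le f(x^0)+M_0\}$$
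has diameter at most $D$.

**Assumption 2.2** The function $F:\mathbb R^n\to\mathbb R$ is lower-$C^2$ and is $T_2$-Lipschitz on $B(x^0,D)$. The function $F+\frac\eta2|\cdot|^2$ is convex on $L_0$.

**Assumption 2.3** There is a point $\tilde x\in L_0$ with $F(\tilde x)\le-\theta\eta D^2/2$.

The condition of [2] is the case $\theta=1$, with strict inequality. Convexity along the segment from $y$ to $x$ gives
$$F(x)\ge F(y)+\langle h,x-y\rangle-\frac\eta2|x-y|^2,\qquad x,y\in L_0,\quad h\in\partial F(y). \tag{2}$$

An oracle call at $y\in\mathbb R^n$ returns $f(y)$, $F(y)$, and one subgradient of each function. Our lower bounds hold even for the *local oracle*, which returns the germs of $f$ and $F$ at $y$. Computation between calls is not counted.

The condition number is
$$\chi:=\max\Big\{2,\ \frac{T_1D}{M_0},\ \frac{T_2}{\theta\eta D}\Big\}.$$
It is unchanged when we use the variable $(x-x^0)/D$ and divide $F$ by $\eta D^2$. From now on we therefore take
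$$x^0=0,\qquad D=\eta=1.$$

## 3 The Method

The algorithm maintains a set of possible locations of $\tilde x$. A call outside $L_0$ removes a half-space. A call at an infeasible point $y\in L_0$ removes a region determined by (2), and it also removes every point farther than $1$ from $y$. We look for a candidate point at which every possible answer removes enough volume.

### 3.1 Choosing the Candidate Point

Let $\mu$ be supported in $\mathbb B$. For $t\ge0$, let $\mathcal M_t$ be the set of probability measures $\nu\le e^t\mu$, and define
$$v(t):=\inf_{\nu\in\mathcal M_t}\operatorname{var}(\nu),\qquad \Delta(t):=\sup_{\nu,\nu'\in\mathcal M_t}|m(\nu)-m(\nu')|.$$
The function $v$ is nonincreasing, $v\le1$, and $\Delta\le2$. The number $\Delta(t)$ is the diameter of a zonoid trimmed region in the sense of Koshevoy and Mosler [21]. The next proposition shows that large variances force this region to be wide.

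**Proposition 3.1** *Let $\tau\ge\log2$ and $0<s<1$, and put $A:=\frac{\sqrt n}2\Delta(\tau)+s(\tau+2)$. Then*
$$\int_{\log2}^{\tau}v\Big(t+2\log\frac1s\Big)\,dt\le\frac{A^2}2+\log\frac As. \tag{3}$$

*Proof* We divide the proof into three parts.

First, we construct smoothed caps of mass $e^{-t}$. Let $\sigma(z):=1/(1+e^{-z})$, so that $\sigma'=\sigma(1-\sigma)$. For $t>0$ and $\xi\in\mathbb R^n$, define $q=q(t,\xi)$ by
$$\int\sigma(z)\,d\mu(x)=e^{-t},\qquad z:=\frac{\langle x,\xi\rangle-q}{s}. \tag{4}$$
The integral decreases strictly from $1$ to $0$ as $q$ increases. Hence $q$ is unique, and it is smooth by the implicit function theorem. Set
$$\omega:=e^t\int\sigma'(z)\,d\mu,\qquad d\nu_{t,\xi}:=e^t\sigma(z)\,d\mu,\qquad d\pi_{t,\xi}:=\frac{e^t}{\omega}\sigma'(z)\,d\mu.$$
Both measures have mass one, and $\nu_{t,\xi}\in\mathcal M_t$. Differentiating (4) gives
$$\partial_tq=\frac s\omega,\qquad\nabla_\xi q=m(\pi_{t,\xi}). \tag{5}$$
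Consequently,
$$\operatorname{div}_\xi m(\nu_{t,\xi})=\frac{e^t}s\int\sigma'(z)\langle x,x-m(\pi_{t,\xi})\rangle\,d\mu=\frac\omega s\operatorname{var}(\pi_{t,\xi}). \tag{6}$$

Equation (4) also implies $|q+s\sigma^{-1}(e^{-t})|\le|\xi|$, and we have $1/\sigma'(z)\le4e^{|z|}$. Thus the functions of $(t,\xi)$ used in this proof, and their first derivatives, grow at most exponentially in $|\xi|$, uniformly for $t\in[\log2,\tau]$. This justifies differentiation under Gaussian expectations and Gaussian integration by parts.

Secondly, we derive a differential inequality. Let $G$ be a standard Gaussian vector in $\mathbb R^n$. For $t\in[\log2,\tau]$, put
$$Q(t):=\mathbb E\,q(t,G),\qquad w(t):=\mathbb E\langle m(\nu_{t,G}),G\rangle,\qquad V(t):=v\Big(t+2\log\frac1s\Big).$$
Since $\sigma(-z)=1-\sigma(z)$, the function $q(\log2,\cdot)$ is odd. Therefore $Q(\log2)=0$. By (5), $Q'=\mathbb E[s/\omega]>0$, and so $Q\ge0$.

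If $\omega\ge s^2$, then $\pi_{t,\xi}\le s^{-2}e^t\mu$, and hence $\operatorname{var}(\pi_{t,\xi})\ge V(t)$. If $\omega<s^2$, then $\omega V(t)-s^2<0$. In both cases,
$$\omega\operatorname{var}(\pi_{t,\xi})\ge\omega V(t)-s^2.$$
Integration by parts, (6) and Jensen's inequality now give
$$w=\mathbb E\Big[\frac\omega s\operatorname{var}(\pi_{t,G})\Big]\ge V\,\mathbb E\Big[\frac\omega s\Big]-s\ge\frac V{Q'}-s.$$
That is,
$$V\le Q'\,(w+s). \tag{7}$$

Finally, we compare $w$ with $Q$. Define
$$\Phi(t,\xi):=q+se^t\int\log(1+e^z)\,d\mu,\qquad U(t):=s+\mathbb E\,\Phi(t,G).$$
When $\Phi$ is differentiated in $t$, the terms containing $\partial_tq$ cancel by (4). Thus $\partial_t\Phi=\Phi-q>0$, which yields
$$U'=U-(Q+s)>0,\qquad U\ge Q+s\ge s. \tag{8}$$

Let $\varphi(p):=-p\log p-(1-p)\log(1-p)$. The identity $\log(1+e^z)=z\sigma(z)+\varphi(\sigma(z))$ shows that
$$\Phi(t,\xi)=\langle m(\nu_{t,\xi}),\xi\rangle+se^t\int\varphi(\sigma(z))\,d\mu.$$
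By concavity and (4), the last integral lies between $0$ and $\varphi(e^{-t})\le e^{-t}(t+1)$. Hence
$$w+s\le U\le w+s(t+2). \tag{9}$$

From (7) and (9) we have $V\le Q'U$. Together with (8) and $V\le1$, this gives
$$V=V\,\frac{Q+s}U+V\,\frac{U'}U\le Q'\,(Q+s)+\frac{U'}U.$$
Integrating and using (8) again, we obtain
$$\int_{\log2}^\tau V\,dt\le\frac{U(\tau)^2}2+\log\frac{U(\tau)}s.$$
By the symmetry of $G$,
$$2w(\tau)=\mathbb E\langle m(\nu_{\tau,G})-m(\nu_{\tau,-G}),G\rangle\le\sqrt n\,\Delta(\tau).$$
So $U(\tau)\le A$ by (9), and (3) follows. □

**Theorem 3.1** *There is an absolute constant $C_1$ with the following property. Let $0<r\le1$, and put*
$$b:=\frac{\sqrt{1+3r^2}}2,\qquad\delta:=n^{-C_1}\Big(\frac rb\Big)^n.$$
*For every probability measure $\mu$ on $\mathbb B$, at least one of the following holds:*

(a) *some ball of radius $r$ has $\mu$-measure at least $\delta$;*

(b) *some point $y$ has $\mu$-depth at least $\delta$ and satisfies $\mu\{x:|x-y|>1\}\ge\delta$.*

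*Proof* Note that $\max\{r,1/2\}\le b\le1$. By Lemma 2.1, some ball of radius $r$ has measure at least $(r/b)^n/(c_02^nn^{5/2})$. So (a) holds in any bounded range of dimensions if $C_1$ is large. It is therefore enough to prove the statement with $C_1=25$ for all $n$ above an absolute constant. Write $\ell:=\log n$, and suppose that (a) fails.

We begin with a lower bound on $v$. Suppose that $\nu\in\mathcal M_t$ and $\operatorname{var}(\nu)\le\rho^2$, where $\rho\ge r$. By Markov's inequality, the ball $B(m(\nu),\rho\sqrt{1+1/n})$ has $\nu$-measure at least $1/(n+1)$. Covering it by Lemma 2.1, we get
$$\frac{e^{-t}}{n+1}\le c_0\sqrt e\,n^{5/2}\Big(\frac\rho r\Big)^n\delta.$$
For large $n$, this implies $e^{-t}<n^{-21}(\rho/b)^n$. That inequality is false for $\rho=be^{(21\ell-t)/n}$. Therefore
$$v(t)\ge b^2e^{2(21\ell-t)/n}\ge r^2\qquad\text{for }0\le t\le21\ell+n\log\frac br. \tag{10}$$

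Next we bound $\Delta$. Set
$$r_1:=\max\{r,n^{-1/2}\}\le b,\qquad s:=n^{-2},\qquad\tau:=17\ell+n\log\frac b{r_1}.$$
By (10), the left-hand side of (3) is at least
$$\begin{aligned}
\int_{\log2}^\tau b^2e^{2(17\ell-t)/n}\,dt
&=\frac n2\Big(b^2e^{2(17\ell-\log2)/n}-r_1^2\Big)\\
&\ge\frac n2(b^2-r_1^2)+16b^2\ell\\
&\ge\frac n8(1-r^2)-\frac12+4\ell.
\end{aligned}$$
In the last step we used $r_1^2\le r^2+1/n$, $b^2\ge1/4$ and $4(b^2-r^2)=1-r^2$.

For large $n$ we have $\tau+2\le n\ell$, so $A\le\frac{\sqrt n}2\Delta(\tau)+\ell/n$. Since $\Delta(\tau)\le2$, the right-hand side of (3) is then at most
$$\frac n8\Delta(\tau)^2+\frac12+\log(2n^{5/2}).$$
Comparing the two sides gives, for large $n$,
$$\Delta(\tau)^2\ge1-r^2+\frac8n\Big(\frac32\ell-1-\log2\Big)>1-r^2+\frac{16}n.$$

We can thus choose $\nu_+,\nu_-\in\mathcal M_\tau$ with $|m(\nu_+)-m(\nu_-)|^2\ge1-r^2+16/n$. Lemma 2.2 provides a point $y$ with $|y-m(\nu_-)|\le1/n$ whose $\nu_-$-depth is at least $1/(2n(n+1))$. By (10),
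$$\begin{aligned}
\int|x-y|^2\,d\nu_+&=\operatorname{var}(\nu_+)+|m(\nu_+)-y|^2\\
&\ge r^2+|m(\nu_+)-m(\nu_-)|^2-\frac4n\ \ge\ 1+\frac{12}n.
\end{aligned}$$
As $|x-y|^2\le9$ on $\mathbb B$, it follows that $\nu_+\{x:|x-y|>1\}\ge1/n$. Finally, $\mu\ge e^{-\tau}\nu_\pm$ and $e^{-\tau}\ge n^8\delta$. Hence $y$ satisfies (b). □

### 3.2 Algorithm

**Step 0** (Initialization) Set $r:=\sqrt{\theta(1-\frac1{2n})}$, and take $b$ and $\delta$ from Theorem 3.1. Evaluate $f(0)$. Put $X_0:=\mathbb B$ and $k:=0$.

**Step 1** (Candidate point) Let $\mu_k$ be the uniform probability measure on $X_k$.

- If some ball $B(c^k,r)$ has $\mu_k$-measure at least $\delta$, let $y^k$ have depth at least $1/(n+1)$ for $\mu_k$ conditioned on that ball.
- Otherwise, let $y^k$ be given by Theorem 3.1(b).

**Step 2** (Stopping criterion) Call the oracle at $y^k$, obtaining $g^k\in\partial f(y^k)$ and $h^k\in\partial F(y^k)$. If $y^k\in L_0$ and $F(y^k)\le0$, return $y^k$.

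**Step 3** (Objective cut) If $y^k\notin L_0$, set
$$X_{k+1}:=\{x\in X_k:\langle g^k,x-y^k\rangle<0\}.$$

**Step 4** (Diameter and constraint cuts) If $y^k\in L_0$, set
$$X_{k+1}:=\big\{x\in X_k:\ |x-y^k|\le1,\ \ 2\langle h^k,x-y^k\rangle<|x-y^k|^2-r^2\big\}.$$

**Step 5** (Loop) Replace $k$ by $k+1$ and return to Step 1.

The value $f(y^k)$ decides whether $y^k\in L_0$. Values of $F$ enter only through the stopping criterion. Step 1 makes no oracle calls, and we make no claim about its arithmetic cost.

## 4 Complexity Analysis

### 4.1 The Upper Bound

We first show that the sets $X_k$ retain a fixed ball. In particular, Step 1 is well defined.

**Lemma 4.1** *Under Assumptions 2.1–2.3, there is a ball $S$ of radius $1/(4n\chi^2)$ contained in every $X_k$.*

*Proof* The definition of $\chi$ gives $B(0,1/\chi)\subseteq L_0$ and $T_2\le\theta\chi$. Put $\alpha:=1/(4n\chi)$ and
$$S:=(1-\alpha)\tilde x+\alpha B(0,1/\chi)\subseteq L_0\subseteq X_0.$$
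Since $L_0$ has diameter at most $1$, each $x\in S$ satisfies $|x-\tilde x|\le\alpha$. Hence
$$F(x)\le-\frac\theta2+\frac\theta{4n}=-\frac{r^2}2.$$

Fix $x\in S$. In Step 3 we have $\langle g^k,x-y^k\rangle\le f(x)-f(y^k)<0$. In Step 4, both $x$ and $y^k$ lie in $L_0$, so $|x-y^k|\le1$. Moreover $F(y^k)>0$, and (2) gives
$$2\langle h^k,x-y^k\rangle\le2F(x)-2F(y^k)+|x-y^k|^2<|x-y^k|^2-r^2.$$
Thus $x$ survives every cut. □

**Lemma 4.2** *Each iteration that does not stop satisfies $\mu_k(X_{k+1})\le1-\delta/(n+1)$.*

*Proof* Step 3 removes a closed half-space containing $y^k$. For either choice in Step 1, its $\mu_k$-measure is at least $\delta/(n+1)$.

Now consider Step 4. If $y^k$ comes from Theorem 3.1(b), the diameter cut removes measure at least $\delta$. Otherwise, dropping the index $k$, let
$$E:=\{x\in B(c,r):\langle h+y-c,x-y\rangle\ge0\}.$$
By the choice of $y$, we have $\mu_k(E)\ge\delta/(n+1)$. For $x\in E$,
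$$2\langle h,x-y\rangle\ge2\langle c-y,x-y\rangle=|x-y|^2+|c-y|^2-|x-c|^2\ge|x-y|^2-r^2.$$
So the constraint cut removes $E$. □

**Theorem 4.1** *Let $0<\theta\le1$, and let Assumptions 2.1–2.3 hold. The algorithm returns a feasible point in $L_0$ after at most*
$$n^C\Lambda(\theta)^n\log\chi$$
*oracle calls, where $C$ is an absolute constant.*

*Proof* Suppose that $k$ iterations are completed without stopping. Lemmas 4.1 and 4.2 give
$$(4n\chi^2)^{-n}\le\frac{\operatorname{vol}X_k}{\operatorname{vol}\mathbb B}\le\exp\Big(-\frac{k\delta}{n+1}\Big).$$
Also,
$$\Big(\frac br\Big)^n\le\Big(1-\frac1{2n}\Big)^{-n/2}\Lambda(\theta)^n\le2\Lambda(\theta)^n.$$
Therefore $k\le2n^{C_1+1}(n+1)\Lambda(\theta)^n\log(4n\chi^2)$. Adding the first and last calls gives the bound, because $n,\chi\ge2$. □

### 4.2 The Hard Functions

Fix $0<\theta<1$. We now use a slightly larger value of $r$, and set
$$\gamma:=\frac{\theta(1-\theta)}{2n},\quad r:=\sqrt{\theta+2\gamma},\quad a:=\frac{\sqrt{1-r^2}}2,\quad b:=\frac{\sqrt{1+3r^2}}2,\quad\beta:=\frac ab.$$
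Then $1-r^2=(1-\theta)(1-\theta/n)\ge(1-\theta)/2$, and
$$b^2-a^2=r^2,\qquad b^2+3a^2=1. \tag{11}$$

For a unit vector $u$, define
$$K_u:=\operatorname{conv}\Big(\{bu\}\cup\{x\in B(0,a):\langle x,u\rangle\ge-a\beta\}\Big).$$
This is a ball with a spike in the direction $u$ and with the opposite cap removed. Let $p_u(x):=\inf\{\lambda>0:x\in\lambda K_u\}$ be its gauge, and put
$$f_u(x):=\max\Big\{p_u(x),\frac12\Big\},\qquad F_u(x):=\gamma-\frac12\big(r-|x-bu|\big)_+^2. \tag{12}$$
We take $M_0=1/2$, $T_1=1/(a\beta)$ and $T_2=1$. These data do not depend on $u$.

**Lemma 4.3** *The functions (12) have the following properties.*

(1) *Assumptions 2.1–2.3 hold, with $\chi\le16/(\theta(1-\theta))$.*

(2) *The diameter of $L_0$ and the convexification threshold of $F_u$ on $L_0$ both equal $1$. The function $F_u+\frac12|\cdot|^2$ is convex on all of $\mathbb R^n$.*

(3) *The feasible set is a ball, and a KKT point exists. For all large $c$, the minimizers of $f_u+c(F_u)_+$ are exactly the solutions of problem (1).*

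*Proof* Since $B(0,a\beta)\subseteq K_u$, the function $f_u$ is convex and $T_1$-Lipschitz, and $L_0=K_u$. Two points of the truncated ball are at distance at most $2a\le1$. For a point $x$ of that set, (11) gives
$$|bu-x|^2\le b^2+a^2+2ab\beta=1,$$
with equality when $|x|=a$ and $\langle x,u\rangle=-a\beta$. Thus $K_u$ has diameter $1$.

We have $F_u(x)+\frac12|x-bu|^2=\gamma+\psi(|x-bu|)$, where $\psi(\rho)=r\rho-r^2/2$ for $\rho\le r$ and $\psi(\rho)=\rho^2/2$ for $\rho\ge r$. Since $\psi$ is convex and increasing, $F_u+\frac12|\cdot|^2$ is convex. Along the segment from $(b-r)u$ to $bu$, which lies in $K_u$, the second derivative of $F_u$ is $-1$. This proves (2).

The function $F_u$ is $1$-Lipschitz, and $F_u(bu)=-\theta/2$. Moreover, $T_1/M_0=2b/a^2\le16/(1-\theta)$ and $T_2/\theta=1/\theta$. This proves (1).

The feasible set is $B(bu,r-\sqrt{2\gamma})$. Near its boundary, $F_u$ is smooth with nonzero gradient. Hence a minimizer of $f_u$ over this ball is a KKT point. Let $f^*\le1$ be the optimal value. At distance $d$ from the ball,
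$$(F_u)_+\ge\gamma\min\{1,d/\sqrt{2\gamma}\},\qquad f_u\ge f^*-\min\{1/2,T_1d\}.$$
These inequalities give exactness for all large $c$, which completes (3). □

### 4.3 The Lower Bound

**Theorem 4.2** *Let $0<\theta<1$. Consider a randomized algorithm that makes at most $N$ calls to the local oracle and returns a point $\hat x\in\mathbb R^n$. There is a unit vector $u$ such that, on the problem (12),*
$$\mathbb P\{F_u(\hat x)<\gamma\}\le2(N+1)\Lambda(\theta)^{1-n}.$$
*In particular, finding a feasible point with probability at least $1/2$ under Assumptions 2.1–2.3 requires at least $\frac14\Lambda(\theta)^{n-1}-1$ calls, already for data with $\chi\le16/(\theta(1-\theta))$.*

*Proof* Consider the reference functions
$$\bar f(x):=\max\{|x|/a,1/2\},\qquad\bar F(x):=\gamma.$$
Call a point $y$ *revealing* if $y\ne0$ and $|\langle y,u\rangle|\ge\beta|y|$. We claim that $(f_u,F_u)$ and $(\bar f,\bar F)$ agree near every point that is not revealing.

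Near $0$, both objectives equal $1/2$, and $F_u=\gamma$ because $b>r$. Next, let $e$ be a unit vector with $|\langle e,u\rangle|<\beta$. Then $ae\in K_u$. Also $\langle e,x\rangle\le a$ on $K_u$, since $\langle e,bu\rangle<a$. Hence $p_u(e)=1/a$. It follows that $f_u=\bar f$ on the open cone $\{y:|\langle y,u\rangle|<\beta|y|\}$. On this cone, (11) gives
$$|y-bu|^2>|y|^2-2a|y|+b^2\ge r^2,$$
so $F_u=\gamma$ there as well. The claim is proved.

Fix the random seed of the algorithm and run it on $(\bar f,\bar F)$. Its queries and its output form a list of at most $N+1$ points, independent of $u$. If none is revealing, then by induction the run on $(f_u,F_u)$ is identical, and $F_u(\hat x)=\gamma$.

Now let $u$ be uniform on the sphere. By Lemma 2.3 and $\theta\le r^2\le\theta(1+1/n)$, a fixed point is revealing with probability at most
$$\Big(\frac rb\Big)^{n-1}\le\Big(1+\frac1n\Big)^{(n-1)/2}\Lambda(\theta)^{1-n}\le2\Lambda(\theta)^{1-n}.$$
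Apply the union bound and average over the seed. The asserted inequality then holds on average over $u$, and hence for some $u$. □

The theorem applies to every notion of approximate KKT point whose feasibility tolerance is less than $\gamma$. In the original units, this tolerance is $\theta(1-\theta)\eta D^2/(2n)$.

## 5 Consequences

### 5.1 Sharpness of the Augmented Slater Condition

Theorem 4.1 of [2] asserts that the penalty parameters of that method eventually become constant when $F(\tilde x)<-\eta D^2/2$.

**Corollary 5.1** *That assertion is false if $1/2$ is replaced by any smaller positive constant, in every dimension $n\ge2$.*

*Proof* Choose $\theta<1$ with $\theta/2$ above the proposed constant. By Lemma 4.3, the functions (12) satisfy the modified hypotheses. Run the method of [2] from $0$, with zero tolerances. Both functions are constant near $0$, so every candidate point is $0$ and every predicted decrease is zero. Since $F_u(0)=\gamma>0$, the method never stops. Its penalty update multiplies the parameter by a fixed factor greater than one at every iteration. □

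The two complexity bounds also locate the transition for arbitrary algorithms.

**Corollary 5.2** *Let $\theta_n\in[1/2,1]$. Consider the problems in dimension $n$ that satisfy Assumptions 2.1–2.3 with $\theta=\theta_n$ and $\chi\le32n$. Polynomially many calls suffice to find a feasible point with probability at least $1/2$ if and only if*
$$1-\theta_n=O\Big(\frac{\log n}n\Big).$$

*Proof* For $1/2\le\theta\le1$, we have $(1-\theta)/10\le\log\Lambda(\theta)\le(1-\theta)/4$. Theorem 4.1 gives sufficiency. Whenever $1-\theta_n\ge1/n$, the functions (12) have $\chi\le32n$, so Theorem 4.2 gives necessity. □

### 5.2 Two Variants

The same exponent governs approximate global minimization.

**Corollary 5.3** *Under Assumptions 2.1 and 2.2 alone, the bounds of Theorems 4.1 and 4.2 hold for the task of finding $y\in L_0$ with*
$$F(y)\le\min_{L_0}F+\theta\eta D^2/2.$$

*Proof* Run the algorithm without its stopping criterion, until the budget of Theorem 4.1 is spent or $X_k$ has zero volume. Return the queried point of $L_0$ with the smallest value of $F$. This run agrees with the ordinary run on $F-\min_{L_0}F-\theta/2$ until the latter stops, which proves the upper bound. For the lower bound, $\min_{L_0}F_u=-\theta/2$, so the task requires a feasible point. □

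For comparison, we record what a routine covering argument gives when the objective is nonconvex, as [2] allows.

**Proposition 5.1** *In Assumptions 2.1–2.3, allow $f$ to be any lower-$C^2$ function with the stated Lipschitz and diameter bounds, and require $F+\frac\eta2|\cdot|^2$ to be convex on $\mathbb R^n$. Then a feasible point, possibly outside $L_0$, can be found with $n^C\theta^{-n/2}\log\chi$ calls. For $\theta<1$, every randomized algorithm with $N$ calls succeeds with probability at most $5(N+1)\theta^{(n-1)/2}$ on some such problem.*

*Proof* Ignore $f$, stop at any feasible point, and use only the constraint cut. By Lemma 2.1, the first choice in Step 1 is always available with $\delta=r^n/(c_0n^{5/2})$. The proofs in Sect. 4.1 then apply with $S:=(1-\alpha/2)\tilde x+(\alpha/2)\mathbb B$.

For the lower bound, take $r$ and $\gamma$ from Sect. 4.2. Put $\varepsilon:=\min\{r,(1-r)/n\}\le1/3$ and redefine $b:=1-\varepsilon>r$. Keep the formula for $F_u$, and set
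$$f_u(x):=-\tfrac12(\varepsilon-|x|)_+^2-\tfrac12(\varepsilon-|x-bu|)_+^2,\qquad M_0:=3\varepsilon^2/8.$$
Then $L_0=B(0,\varepsilon/2)\cup B(bu,\varepsilon/2)$ has diameter $1$. Outside $B(bu,r)$, the two functions agree with a pair independent of $u$, and $F_u=\gamma$. If $y\in B(bu,r)$, then $y\ne0$ and $\langle y,u\rangle\ge|y|\sqrt{1-r^2/b^2}$. By Lemma 2.3, this event has probability at most $(r/b)^{n-1}\le e^{3/2}\theta^{(n-1)/2}$. We conclude as in Theorem 4.2. □

## 6 Conclusions

The constant $1/2$ in the augmented Slater condition of [2] is optimal in two senses. With any smaller constant, the penalty parameters of that method can diverge, and every algorithm using a local oracle needs exponentially many calls in the worst case to reach feasibility. Any weaker assumption that preserves polynomial complexity must therefore use more than a smaller fixed multiple of $\eta D^2$.

For convex objectives and a fixed margin ratio $\theta<1$, the base of the exponential is exactly $\sqrt{(1+3\theta)/(4\theta)}$. The upper bound concerns oracle calls only, and we have not optimized its polynomial factor. We do not know whether the same base can be attained in total arithmetic cost.

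## References

1. Kiwiel, K.C.: Exact penalty functions in proximal bundle methods for constrained convex nondifferentiable minimization. Math. Program. **52**, 285–302 (1991)
2. Yang, Y., Pang, L., Ma, X., Shen, J.: Constrained nonconvex nonsmooth optimization via proximal bundle method. J. Optim. Theory Appl. **163**, 900–925 (2014)
3. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**, 2442–2473 (2010)
4. Boob, D., Deng, Q., Lan, G.: Stochastic first-order methods for convex and nonconvex functional constrained optimization. arXiv:1908.02734
5. Ma, R., Lin, Q., Yang, T.: Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints. arXiv:1908.01871
6. Jia, Z., Grimmer, B.: First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927
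7. Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246
8. Bourgain, J., Lindenstrauss, J.: On covering a set in $\mathbb R^N$ by balls of the same diameter. In: Lecture Notes in Math. 1469, pp. 138–144. Springer, Berlin (1991)
9. Bikeev, A.I., Raigorodskii, A.M.: On upper bounds for the number of parts in the problem of partitioning sets into parts of smaller diameter. Math. Notes **119**, 406–415 (2026)
10. Bikeev, A.I., Voronov, V.A., Raigorodskii, A.M.: Upper bounds for covering sets in $\ell_p^n$ by $\ell_p$-balls of prescribed diameter. arXiv:2611.35729
11. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. Mathematika **48**, 63–105 (2001)
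13. Basu, A., Oertel, T.: Centerpoints: a link between optimization and convex geometry. SIAM J. Optim. **27**, 866–889 (2017)
14. Eldan, R.: Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. arXiv:1612.04346
15. Liu, J.: Minoration via mixed volumes and Cover's problem for general channels. arXiv:2012.14521
16. Chu, Y., Raginsky, M.: Talagrand meets Talagrand: upper and lower bounds on expected soft maxima of Gaussian processes with finite index sets. arXiv:2502.06709
17. Pathak, R., Zhivotovskiy, N.: Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714
18. Rogers, C.A.: Covering a sphere with spheres. Mathematika **10**, 157–164 (1963)
19. Rado, R.: A theorem on general measure. J. London Math. Soc. **21**, 291–300 (1946)
20. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
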